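\documentclass[11pt]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On optimal stencils for multivariate regularized Shannon sampling formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
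We study how many samples on $\Z^d$ a numerically robust linear formula needs in order to
reconstruct a bandlimited function on a grid cell with error $\eps$. If the spectrum is a
fixed cube inside $(-\pi,\pi)^d$, we find the asymptotically exact number among all
downward closed stencils as $\eps\to0$. It is $d!$ times smaller than for tensor product
stencils. If the spectrum is a ball of radius $\pi-\eta$ and $\eps=\eta^A$ with fixed
$A>(d+1)/4$, we find the asymptotically exact number among \emph{all} stencils as
$\eta\to0$. It has the univariate order $\eta^{-1}\log(1/\eta)$ in every dimension, whereas
convex stencils need the $d$th power of this order. The optimal formulas are explicit. The
lower bound for the ball rests on a determinant inequality for matrix-valued bandlimited
functions.

\medskip
AMS \emph{Subject Classifications}: 94A20, 41A25, 41A63, 30D15.
\end{abstract}

\section{Introduction}

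By the multivariate sampling theorem \cite{PM62}, a function $f\in L^2(\R^d)$ whose Fourier
transform is supported in a compact set $Q\subset(-\pi,\pi)^d$ is determined by its samples
on $\Z^d$. For computations one multiplies the $\sinc$ kernel, $\sinc x=(\sin x)/x$, by a
compactly supported window function $\varphi$. This gives the \emph{regularized Shannon
sampling formula}
\begin{equation}\label{eq:shannon}
 \sum_{k\in\Z^d}f(k)\,\varphi(t-k)\prod_{j=1}^d\sinc\big(\pi(t_j-k_j)\big).
\end{equation}
The grid points that enter this sum for $t\in[0,1]^d$ form its \emph{stencil}. One wants the
smallest stencil that gives a prescribed accuracy and is robust against noise.

For $d=1$ and $Q=[-\delta,\delta]$ the attainable accuracy is well understood. With $2m$
samples, the Gaussian window has the exponential rate $\e^{-m(\pi-\delta)/2}$, see
\cite{Q03,MXZ09}. Kircheis, Potts and Tasche \cite{KPT22,KPT24} proved the rate
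$\e^{-m(\pi-\delta)}$ and numerical robustness for the $\sinh$-type window; see also
\cite{Kn79}. Windows with a better rate were found by Chen and Zhang \cite{CZ27}, and Huang
and Zhang \cite{HZ26} showed that the optimal error has the order
$m^{-1/2}\tan^{2m+1/2}(\delta/4)$. In several variables one usually takes all samples in a
cube, see e.\,g.\ \cite{AP16,CZ14}. The univariate cost is then raised to the power $d$.
This is most harmful for low oversampling, since $m$ grows like $(\pi-\delta)^{-1}$. In this
paper we optimize the shape of the stencil and show how much of this cost can be avoided.

Throughout, $d\ge2$. Let $\mathcal B_Q$ be the space of continuous $f\in L^2(\R^d)$ whose
Fourier transform $\hat f(\omega)=\int f(t)\,\e^{-\ii t\cdot\omega}\dd t$ is supported in
$Q$. A \emph{formula} with the finite stencil $S\subset\Z^d$ is a map
\begin{equation}\label{eq:formula}
 (Rf)(t)=\sum_{k\in S}a_k(t)\,f(k),\qquad t\in[0,1]^d,
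\end{equation}
with arbitrary weight functions $a_k$. The same stencil serves the whole cell, and the other
cells are treated by translation. On the open cell, \eqref{eq:formula} is of the form
\eqref{eq:shannon}, with a window that need not be positive or a product. The
\emph{approximation error} and the \emph{Lebesgue constant} are
\[
 E(R,Q)\coloneqq\sup_{f\in\mathcal B_Q,\ \|f\|_{L^2}\le1}\ \sup_{t\in[0,1]^d}|f(t)-(Rf)(t)|,
 \qquad
 \Lambda(R)\coloneqq\sup_{t\in[0,1]^d}\sum_{k\in S}|a_k(t)|.
\]
Bounded noise in the samples is amplified at most by $\Lambda(R)$. We call $R$
\emph{$\eps$-admissible} for $Q$ if $E(R,Q)\le\eps$ and $\Lambda(R)\le1/\eps$. The second
condition is a very weak robustness requirement, and our formulas satisfy much better bounds.

Let $N(Q,\eps)$ be the least size of the stencil of an $\eps$-admissible formula. We write
$N_{\mathrm{conv}}(Q,\eps)$ if only \emph{convex} stencils $S=\Z^d\cap\operatorname{conv}S$
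are allowed, and $N_{\mathrm{sol}}(Q,\eps)$ if only \emph{solid} stencils are allowed.
Roughly, a solid stencil contains with each point all points that are closer to the cell in
every coordinate; see Section~\ref{sec:formulas} for the definition. Tensor product windows
supported on a cube and radial windows supported on a ball belong to both classes. We put
\[
 Q_\delta\coloneqq[-\delta,\delta]^d,\qquad
 B_\delta\coloneqq\{\omega\in\R^d:|\omega|\le\delta\},\qquad
 g(\delta)\coloneqq\log\cot\frac\delta4 .
\]
Our results are as follows.

\smallskip\noindent
1. For the cube with fixed $\delta\in(0,\pi)$ it holds
\[
 N_{\mathrm{sol}}(Q_\delta,\eps)\sim\frac1{d!}\Big(\frac{\log(1/\eps)}{g(\delta)}\Big)^d,
 \qquad\eps\to0 .
\]
The optimal solid stencil is asymptotically a cross-polytope. It has $d!$ times fewer points
than the best tensor product stencil.

\smallskip\noindent
2. Our main result concerns isotropic spectra. For fixed $A>(d+1)/4$ and $\eta\to0$ it holds
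\begin{equation}\label{eq:main}
 N(B_{\pi-\eta},\eta^A)\sim 2d\,c_d(A)\,\frac{\log(1/\eta)}{\eta},\qquad
 c_d(A)\coloneqq\sum_{\mu\in\N_0^{d-1}}\Big(A-\frac{d+1}4-\frac{|\mu|_1}2\Big)_+ .
\end{equation}
Here nothing is assumed about the shape of the stencil. The optimum is attained by a star
with $2d$ thin tapered arms. In contrast,
\[
 N_{\mathrm{conv}}(B_{\pi-\eta},\eta^A)\sim
 \frac1{d!}\Big(\Big(2A-\frac{d+1}2\Big)\frac{\log(1/\eta)}\eta\Big)^d .
\]

\smallskip\noindent
3. For general spectra that are unions of centered boxes, we determine $N_{\mathrm{sol}}$ as
$\eps\to0$ up to a factor depending only on $d$. If such a spectrum is convex and contains a
fixed cube, and $\eps$ is small enough, then $N(Q,\eps)$ equals
$\max_{\omega\in Q}\prod_j(\pi-|\omega_j|)^{-1}$ up to constants and a power of $\log(1/\eps)$.

\smallskip
Several of our tools are known. The formulas combine univariate ones by the method of Smolyak
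\cite{Sm63}, see also \cite{DF14}. For polynomial approximation on a fixed product set, the
influence of a convex index set on the rate is described in \cite{BL18}. The univariate
formulas use the polynomials of Dolph \cite{Do46} and a resolvent integral of the kind used
in \cite{HZ26}. The Legendre computation in Theorem~\ref{thm:solid} also follows \cite{HZ26}.
The main new ideas are the star-shaped construction and the lower bound for arbitrary
stencils, which counts samples as ranks of matrices.

The preliminary Section~\ref{sec:det} contains the determinant inequality behind this lower
bound. In Section~\ref{sec:formulas} we construct the formulas and prove general error
estimates. These are applied to general spectra in Section~\ref{sec:general} and to the cube
in Section~\ref{sec:cube}. Section~\ref{sec:ball} treats low oversampling and contains the
proof of \eqref{eq:main}, see Theorem~\ref{thm:ball}. In Section~\ref{sec:conclusion} we state
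what remains open.

\section{A determinant inequality for bandlimited matrix functions}\label{sec:det}

We write $|U|$ for the Lebesgue measure of $U$, and $s_1(X)\ge\dots\ge s_r(X)$ for the
singular values of $X\in\C^{r\times r}$, so that $\|X\|=s_1(X)$. For an open set
$U\subset\R$ let $\Omega_U\coloneqq(\C\setminus\R)\cup U$.

\begin{lemma}\label{lem:majorant}
Let $U\subset\R$ be a finite union of bounded open intervals. Then there is a harmonic
function $h_U$ on $\Omega_U$ with $h_U(z)\ge|\im z|$ on $\Omega_U$ and $h_U\le|U|/2$ on $U$.
\end{lemma}

\begin{proof}
For empty $U$ take $|\im z|$. Otherwise we use the function behind Pommerenke's formula for
analytic capacity \cite{Po60} and put
\[
 \zeta(z)\coloneqq\frac12\int_U\frac{\dd s}{s-z},\qquad
 H(z)\coloneqq-\frac{|U|}{2\sinh\zeta(z)},\qquad\im z>0 .
\]
Since $0<\im\zeta<\pi/2$, we have $\im H>0$. Further $H(\ii y)/(\ii y)\to1$ as $y\to\infty$,
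so the Herglotz representation gives $\im H(z)\ge\im z$. The function $\zeta$ extends
continuously to $U$, where $\im\zeta=\pi/2$ and hence $-\ii H=|U|/(2\cosh\re\zeta)$. By
Schwarz reflection, $-\ii H$ extends holomorphically to $\Omega_U$. Its real part has the
required properties.
\end{proof}

\begin{theorem}\label{thm:det}
Let $F\colon\C\to\C^{r\times r}$ be entire with $\|F(z)\|\le C\,\e^{\tau|\im z|}$. Assume that
each set $U_l\coloneqq\{x\in\R:s_l(F(x))>1\}$ is a finite union of bounded intervals. Then
\[
 \log|\det F(x)|\le\frac\tau2\sum_{l=1}^r|U_l|,\qquad x\in\R .
\]
\end{theorem}

\begin{proof}
We have $U_1\supset\dots\supset U_r$. The product $s_1(F)\cdots s_l(F)$ is the norm of the
$l$th exterior power of $F$, which is an entire matrix function. Hence
\[
 v_l\coloneqq\sum_{i=1}^l\big(\log s_i(F)-\tau\,h_{U_i}\big)
\]
is subharmonic (possibly $-\infty$) on $\Omega_{U_l}$. It is bounded above by
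Lemma~\ref{lem:majorant}.

We show $v_l\le0$ by induction, starting from $v_0=0$. If $v_{l-1}\le0$, then
$v_l\le\log s_l(F)$ on $\Omega_{U_l}$. The function $s_l(F)$ is continuous on $\C$ and at most
$1$ on $\R\setminus U_l$. Thus $\limsup v_l\le0$ at every finite boundary point of
$\Omega_{U_l}$. For a subharmonic function that is bounded above, the maximum principle
permits the one exceptional boundary point $\infty$, see \cite[Theorem~3.6.9]{Ra95}.
Therefore $v_l\le0$.

For $x\in\R$ let $l$ be the number of singular values of $F(x)$ that exceed $1$. Then
$x\in U_i$ for $i\le l$, and
$\log|\det F(x)|\le\sum_{i\le l}\log s_i(F(x))\le\tau\sum_{i\le l}h_{U_i}(x)
\le\frac\tau2\sum_{i\le l}|U_i|$.
\end{proof}

\begin{remark}
The case $r=1$ is a classical inequality of Remez type, which belongs to Levin's theory of
subharmonic majorants \cite{Le89}. The factor $\tau/2$ is optimal for every $r$, as the
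diagonal matrices with entries $\cosh\big(\tau\sqrt{m_l^2-z^2}\big)$ and large $m_l$ show.
\end{remark}

\section{Sampling formulas with solid stencils}\label{sec:formulas}

We enumerate $\Z$ as $z_0,z_1,z_2,\ldots=0,1,-1,2,-2,\ldots$ and put
$\mathcal J_n\coloneqq\{z_0,\dots,z_{n-1}\}$. The \emph{index set} of a stencil $S$ is
\[
 D\coloneqq\{\nu\in\N_0^d:(z_{\nu_1},\dots,z_{\nu_d})\in S\}.
\]
The stencil is \emph{solid} if $D$ is downward closed in the componentwise order. Since
$|z_n|\le(n+1)/2$, the simplex $|\nu|_1\le n$ corresponds to a subset of the cross-polytope
$|k|_1\le(n+d)/2$.

By the Cauchy--Schwarz inequality and Plancherel's theorem, every formula satisfies
\begin{equation}\label{eq:residual}
 E(R,Q)=(2\pi)^{-d/2}\sup_{t\in[0,1]^d}\|\rho_t\|_{L^2(Q)},\qquad
 \rho_t(\omega)\coloneqq\e^{\ii t\cdot\omega}-\sum_{k\in S}a_k(t)\,\e^{\ii k\cdot\omega}.
\end{equation}

We begin with univariate formulas. A \emph{generator of order} $n\in\N_0$ is a Laurent
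polynomial
\[
 w(y)=\sum_{j=-\lceil n/2\rceil}^{\lfloor n/2\rfloor}w_j\,y^j
 \quad\text{with}\quad w_j\ge0,\quad w(1)=1,\quad w(s)\ge\tfrac12\ \text{ for }s>0 .
\]
We write $\tilde w(\omega)\coloneqq|w(-\e^{\ii\omega})|$ and note that $\tilde w\le1$. For
$0<t<1$ and $k\in\mathcal J_n$ we define
\begin{equation}\label{eq:weights}
 u_k(t)\coloneqq\frac{(-1)^k\sin\pi t}{\pi}\int_0^\infty\frac{s^{t-k-1}\,W_k(s)}{w(s)}\dd s,
 \qquad
 W_k(s)\coloneqq\begin{cases}\ \ \sum_{j<k}w_js^j,&k\le0,\\
 -\sum_{j\ge k}w_js^j,&k\ge1.\end{cases}
\end{equation}

\begin{lemma}\label{lem:uni}
With an absolute constant $C$, it holds for $0<t<1$ and $|\omega|<\pi$ that
\[
 \Big|\e^{\ii t\omega}-\sum_{k\in\mathcal J_n}u_k(t)\,\e^{\ii k\omega}\Big|
 \le C\,\tilde w(\omega)\log\frac{2\pi}{\pi-|\omega|},\qquad
 \sum_{k\in\mathcal J_n}|u_k(t)|\le C\log(n+2).
\]
\end{lemma}

\begin{proof}
Let $z=\e^{\ii\omega}$ and $\dd\mu_t(s)=\pi^{-1}\sin(\pi t)\,s^{t-1}\dd s$ on $(0,\infty)$.
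Then
\[
 \e^{\ii t\omega}=\int\frac{z}{s+z}\dd\mu_t(s),\qquad\int\frac{\dd\mu_t(s)}{1+s}=1 .
\]
Summing geometric progressions gives
\[
 \frac z{s+z}\,\big(w(s)-w(-z)\big)=\sum_{k\in\mathcal J_n}(-z)^k s^{-k}\,W_k(s).
\]
Therefore
\[
 \e^{\ii t\omega}-\sum_ku_k(t)\,z^k=w(-z)\int\frac{z\dd\mu_t(s)}{(s+z)\,w(s)} .
\]
Outside $[\frac12,2]$ we have $|s+z|\ge|s-1|\ge(1+s)/3$. On $[\frac12,2]$ the density of
$\mu_t$ is at most $1$, and $|s+z|^2=(s-1)^2+4s\cos^2(\omega/2)$. This proves the first
estimate.

Next,
\[
 \frac1{w(s)}\sum_ks^{-k}|W_k(s)|=\frac1{w(s)}\sum_jw_j\,\frac{|s^j-1|}{|s-1|}
 \le3\min\Big\{n,\frac1{|s-1|}\Big\},
\]
because the quotient in the second sum is at most $(1+s^j)\min\{n,|s-1|^{-1}\}$. Splitting the
integral as before yields the convergence of \eqref{eq:weights} and the second estimate.
\end{proof}

For $t=0$ and $t=1$ we take limit points of the weights, so that both estimates hold on
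$[0,1]$.

\begin{example}\label{ex:gen}
The generator $\lambda_n(y)\coloneqq2^{-n}y^{-\lceil n/2\rceil}(1+y)^n$ has the order $n$ and
satisfies $\tilde\lambda_n(\omega)=|\sin(\omega/2)|^n$.

For $m\in\N_0$ and $0<\alpha<\pi$, the Dolph--Chebyshev generator of order $2m$ is defined by
\[
 w_{m,\alpha}(\e^{2\ii\vartheta})\coloneqq
 \frac{T_{2m}\big(\cos\vartheta/\sin(\alpha/2)\big)}{T_{2m}\big(1/\sin(\alpha/2)\big)},
\]
where $T_j$ is the Chebyshev polynomial. Its coefficients are nonnegative. Indeed, $xT_j'(x)$
is a nonnegative combination of $T_0,\dots,T_j$, and hence so is
$T_j(cx)=\exp\big((\log c)\,x\frac{\mathrm d}{\mathrm dx}\big)T_j(x)$ for $c\ge1$. The
coefficients are symmetric, so $w_{m,\alpha}(s)\ge1$ for $s>0$. Products of such generators
are again generators, and their orders add up.

The denominator equals $\cosh(2m\,g(\alpha))$. From $g(\pi)=0$ and
$g'(\alpha)=-1/(2\sin\frac\alpha2)$ we get $g(\alpha)\ge(\pi-\alpha)/2$. Thus
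\begin{equation}\label{eq:cheb}
 \tilde w_{m,\alpha}(\omega)\le2\,\e^{-2m\,g(\alpha)}\le2\,\e^{-m(\pi-\alpha)},\qquad
 |\omega|\le\alpha .
\end{equation}
\end{example}

Now we combine these formulas. Let $\mathcal N\subset\N_0$ consist of $0$ and $K\ge1$ further
\emph{levels}, let $\bar n=\max\mathcal N$, and let $n^+$ be the successor of $n<\bar n$ in
$\mathcal N$. For each $n\in\mathcal N$ choose a generator $w^{(n)}$ of order $n$, and let
$I_n$ be the univariate formula with the weights \eqref{eq:weights}. In particular $I_0=0$.
Let $\mathcal G\subset\mathcal N^d$ be upward closed and contain all tuples with a component
$\bar n$. We define
\begin{equation}\label{eq:smolyak}
 R_{\mathcal G}\coloneqq\sum_{n\in\mathcal N^d\setminus\mathcal G}\
 \bigotimes_{j=1}^d\big(I_{n_j^+}-I_{n_j}\big).
\end{equation}
Let $D_{\mathcal G}$ be the set of those $\nu\in\N_0^d$ which, after each component is rounded
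down to a level, do not lie in $\mathcal G$.

\begin{theorem}\label{thm:upper}
Let $0<\eta\le1$ and $Q\subset Q_{\pi-\eta}$. Then $R_{\mathcal G}$ is a formula on the solid
stencil with index set $D_{\mathcal G}$. With an absolute constant $C$ it satisfies
\[
 E(R_{\mathcal G},Q)\le\Big(CK\log\frac{2\pi}\eta\Big)^d
 \max_{n\in\mathcal G}\Big\|\prod_{j=1}^d\tilde w^{(n_j)}(\omega_j)\Big\|_{L^2(Q)},\qquad
 \Lambda(R_{\mathcal G})\le\big(CK\log(\bar n+2)\big)^d .
\]
\end{theorem}

\begin{proof}
The term $n$ of \eqref{eq:smolyak} uses only indices with $\nu_j<n_j^+$ for all $j$. These lie
in $D_{\mathcal G}$, since $\mathcal G$ is upward closed. The bound for $\Lambda$ follows from
Lemma~\ref{lem:uni}.

Let $\rho^{(n)}$ be the residual of $I_n$ in the sense of \eqref{eq:residual}, and put
$\rho^{(\bar n^+)}\coloneqq0$. In one variable we have
$\e^{\ii t\omega}=\sum_{n\in\mathcal N}(\rho_t^{(n)}-\rho_t^{(n^+)})(\omega)$. Multiplying
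these identities, we see that the residual of $R_{\mathcal G}$ equals
\[
 \sum_{n\in\mathcal G}\ \prod_{j=1}^d
 \big(\rho_{t_j}^{(n_j)}-\rho_{t_j}^{(n_j^+)}\big)(\omega_j).
\]
After expansion there are at most $(2K+2)^d$ nonzero products. Each has the form
$\pm\prod_j\rho^{(n_j')}_{t_j}(\omega_j)$ with $n'\in\mathcal G$, and Lemma~\ref{lem:uni}
applies to every factor.
\end{proof}

For solid stencils there is a corresponding lower bound.

\begin{theorem}\label{thm:solid}
Let $Q\supset\prod_j[-\alpha_j,\alpha_j]$ with $0<\alpha_j<\pi$. Let $R$ have a solid stencil
with index set $D$. Then
\begin{equation}\label{eq:solid}
 E(R,Q)\ge\prod_{j=1}^d\frac{\tan^{3/2}(\alpha_j/4)}{\sqrt\pi\,(\nu_j+2)}\,
 \e^{-\nu_jg(\alpha_j)}\qquad\text{for all }\nu\in\N_0^d\setminus D .
\end{equation}
In particular, if the $\alpha_j$ are fixed and $E(R,Q)\le\eps\to0$, then $D$ contains all $\nu$
with $\sum_j\nu_j\,g(\alpha_j)\le(1-o(1))\log(1/\eps)$.
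\end{theorem}

\begin{proof}
For $m\in\N_0$ and $0<\alpha<\pi$ let
\[
 f_{m,\alpha}(t)\coloneqq\int_{-\alpha}^\alpha\e^{\ii(t-1/2)\omega}\,P_m(x)\,
 \Big|\sin\frac\omega2\Big|\dd\omega,\qquad
 x=\frac{2\sin^2(\omega/2)}{\sin^2(\alpha/2)}-1,
\]
with the Legendre polynomial $P_m$. For $k\in\mathcal J_{2m}$, the quotient
$\cos((k-\frac12)\omega)/\cos(\omega/2)$ is a polynomial in $x$ of degree less than $m$. Hence
$f_{m,\alpha}(k)=0$ by orthogonality.

With $q=\tan^2(\alpha/4)$ we have $\cos(\omega/2)=\cos^2(\alpha/4)\sqrt{1-2qx+q^2}$. The
generating function of the Legendre polynomials gives
$f_{m,\alpha}(\frac12)=8\sin^2(\alpha/4)\,q^m/(2m+1)$. From $|P_m|\le1$ we get
$\|f_{m,\alpha}\|_{L^2}^2\le4\pi\alpha\sin^2(\alpha/2)$. Consequently,
\[
 \frac{f_{m,\alpha}(1/2)}{\|f_{m,\alpha}\|_{L^2}}\ge
 \sqrt{\frac{\tan(\alpha/4)}\pi}\;\frac{\e^{-2m\,g(\alpha)}}{2m+1}.
\]
Now let $f(t)=\prod_jf_{\lceil\nu_j/2\rceil,\alpha_j}(t_j)$. Every $\mu\in D$ has a component
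$\mu_j<\nu_j$. So $f$ vanishes on the stencil and $Rf=0$. Evaluation at the center of the cell
yields \eqref{eq:solid}. The last assertion follows, since the factors $\nu_j+2$ are
$\mathcal O(\log(1/\eps))$ in the range considered.
\end{proof}

\section{Stencils for general spectra}\label{sec:general}

In this and the next section we write $L\coloneqq\log(1/\eps)$. A compact set
$Q\subset(-\pi,\pi)^d$ of positive measure is called a \emph{solid spectrum} if it contains
the box $\prod_j[-|\omega_j|,|\omega_j|]$ for each $\omega\in Q$. With $1/g(0)\coloneqq0$ we
assign to it the compact set
\[
 P_Q\coloneqq\bigcup_{\omega\in Q}\ \prod_{j=1}^d\Big[0,\frac1{g(|\omega_j|)}\Big].
\]
The following proof shows that $P_Q$ describes the shape of good solid stencils.

\begin{theorem}\label{thm:general}
Every solid spectrum $Q$ satisfies
\[
 d^{-d}\,|P_Q|\le\liminf_{\eps\to0}\frac{N_{\mathrm{sol}}(Q,\eps)}{L^d}
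 \le\limsup_{\eps\to0}\frac{N_{\mathrm{sol}}(Q,\eps)}{L^d}\le2^d\,|P_Q| .
\]
\end{theorem}

\begin{proof}
Let $P'$ be a union of finitely many nondegenerate boxes from the definition of $P_Q$. We can
make $|P'|$ arbitrarily close to $|P_Q|$, since for $c<1$ the interiors of these boxes cover
$cP_Q\cap(0,\infty)^d$. By Theorem~\ref{thm:solid}, the index set of an admissible formula
contains all integer points of $(1-o(1))\,d^{-1}LP'$. This proves the lower bound.

For the upper bound choose $\eta\le1$ with $Q\subset Q_{\pi-\eta}$, and let $b\ge1$. Take
$\mathcal N=\{0,2,4,8,\dots,2^K\}$ with the least $K$ such that $2^K\ge2b/\eta$. For $n>0$
define $\alpha_n$ by $n\,g(\alpha_n)=b$, and put $w^{(n)}=w_{n/2,\alpha_n}$. Let $\mathcal G$
consist of all $n\in\mathcal N^d$ such that every $\omega\in Q$ has a component with $n_j>0$
and $|\omega_j|\le\alpha_{n_j}$. This set has the required properties, because $\alpha_n$
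increases with $n$ and $\alpha_{2^K}\ge\pi-\eta$. By \eqref{eq:cheb} and
Theorem~\ref{thm:upper},
\begin{equation}\label{eq:dyadic}
 E(R_{\mathcal G},Q)\le\Big(CK\log\frac{2\pi}\eta\Big)^d\e^{-b},\qquad
 \Lambda(R_{\mathcal G})\le(CK^2)^d .
\end{equation}
For each $n\notin\mathcal G$ there is $\omega\in Q$ with
\begin{equation}\label{eq:nplus}
 n_j^+\le\max\{2,\ 2b/g(|\omega_j|)\},\qquad j=1,\dots,d .
\end{equation}
Hence $\#D_{\mathcal G}\le\big|2b\,P_Q+[0,2]^d\big|=(2b)^d(|P_Q|+o(1))$ as $b\to\infty$. For
$b=L+\sqrt L$ and small $\eps$ the formula is $\eps$-admissible.
\end{proof}

\begin{example}
Let $\eta$ be small. For the cube $Q_{\pi-\eta}$ we have $|P_Q|\asymp\eta^{-d}$. For the ball
$B_{\pi-\eta}$ we have
\[
 |P_Q|\asymp\frac1{\eta\,\log^{d-1}(1/\eta)} .
\]
The lower bound comes from $\omega=(\pi-2\eta,\sqrt{\eta/d},\dots,\sqrt{\eta/d})$. For the
upper bound, let $y\in P_Q$ belong to the box of $\omega$ and have a large component $y_1$.
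Then $y_1\le2/\eta$ and $\pi-|\omega_1|\le2/y_1$. For $j>1$ this gives
$\omega_j^2\le4\pi/y_1$ and hence $y_j\le C/\log y_1$. It remains to integrate over $y_1$.
\end{example}

Up to logarithmic factors, the restriction to solid stencils can be removed. Let
\[
 \Theta(Q)\coloneqq\max_{\omega\in Q}\ \prod_{j=1}^d\frac1{\pi-|\omega_j|} .
\]

\begin{theorem}\label{thm:theta}
For $0<c_0\le1$ there are $c,C>0$, depending only on $c_0$ and $d$, with the following
property. Let $0<\eta\le1$, and let $Q$ be a convex solid spectrum with
$Q_{c_0}\subset Q\subset Q_{\pi-\eta}$. Then
\[
 c\,\Theta(Q)\le N(Q,\eps)\le C\,\Theta(Q)\,L^{2d},\qquad0<\eps\le c\,\eta^{3d/2}.
\]
\end{theorem}

\begin{proof}
Take $b=2L$ in the preceding construction. Since $\eps\le\eta$, both $K$ and $\log(2\pi/\eta)$
are $\mathcal O(L)$. By \eqref{eq:dyadic} the formula is admissible if $c$ is small. By
\eqref{eq:nplus}, each of the at most $K^d$ terms of \eqref{eq:smolyak} uses at most
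$(2\pi b)^d\,\Theta(Q)$ samples. This is the upper bound.

Let $\omega\in Q$ attain $\Theta(Q)$, and put $\alpha_j=(1-\eta)|\omega_j|+\beta$ with
$\beta=c_0\eta$. By convexity, $\alpha\in Q$. Further
$\beta\le\pi-\alpha_j\le(1+\pi)(\pi-|\omega_j|)$. The integers
$q_j=\lfloor\pi/(\pi-\alpha_j+\beta)\rfloor\ge1$ therefore satisfy
$\prod_jq_j\ge c\,\Theta(Q)$. If $\#S<\prod_jq_j$, then $S$ misses a residue class
$p+\prod_jq_j\Z$. The function
\[
 f(t)=\prod_{j=1}^d\frac{\sin\pi(t_j-p_j)}{q_j\sin\big(\pi(t_j-p_j)/q_j\big)}\,
 \sinc\big(\beta(t_j-\tfrac12)\big)
\]
vanishes on $S$. It lies in $\mathcal B_Q$, because $\pi-\pi/q_j+\beta\le\alpha_j$. Its norm is
at most $(\pi/\beta)^{d/2}$, and its modulus at the center of the cell is at least
$(\eta/\pi)^d$. So the error exceeds $c\,\eta^{3d/2}$ if $c$ is small.
\end{proof}

\section{Cross-polytope formula for the cube}\label{sec:cube}

For the cube, the gap between the constants in Theorem~\ref{thm:general} can be closed.

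\begin{theorem}\label{thm:cube}
Let $\delta\in(0,\pi)$ be fixed. Then, as $\eps\to0$,
\[
 N_{\mathrm{sol}}(Q_\delta,\eps)=\frac{1+o(1)}{d!}\Big(\frac L{g(\delta)}\Big)^d .
\]
This is attained by formulas \eqref{eq:smolyak} with Lebesgue constant
$\mathcal O(\log^{2d}L)$. An $\eps$-admissible formula on a tensor product stencil
$\mathcal J_{n_1}\times\dots\times\mathcal J_{n_d}$ has at least $(1-o(1))(L/g(\delta))^d$
points.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:solid}, the index set of an admissible formula with a solid stencil
contains the simplex $|\nu|_1\le(1-o(1))L/g(\delta)$. This gives both lower bounds.

For large $M$ let $K=\lceil\log M\rceil$ and $h=2\lceil M/(2K)\rceil$. Choose
\[
 \mathcal N=\{0,h,\dots,Kh\},\qquad w^{(n)}=w_{n/2,\delta},\qquad
 \mathcal G=\{n\in\mathcal N^d:|n|_1\ge M\}.
\]
Then $|\nu|_1<M+dh=(1+o(1))M$ on $D_{\mathcal G}$. By \eqref{eq:cheb} and
Theorem~\ref{thm:upper},
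\begin{equation}\label{eq:cross}
 E(R_{\mathcal G},Q_\delta)=\mathcal O\big(\e^{-Mg(\delta)}\log^dM\big),\qquad
 \Lambda(R_{\mathcal G})=\mathcal O(\log^{2d}M).
\end{equation}
The choice $M=(L+\sqrt L)/g(\delta)$ completes the proof.
\end{proof}

In particular, the samples outside the cross-polytope do not affect the exponential rate.

\begin{corollary}
Let $0<\delta<\pi$ and $B_\delta\subset Q\subset Q_\delta$. Let $S_m$ be any stencils with
\[
 \{k\in\Z^d:|k|_1\le m\}\subset S_m\subset\{k\in\Z^d:|k|_\infty\le m\}.
\]
Then the least error $E_m$ of a formula on $S_m$ satisfies
$\lim_{m\to\infty}E_m^{1/m}=\tan^2(\delta/4)$.
\end{corollary}

\begin{proof}
For the upper bound use \eqref{eq:cross} with $M=(2-o(1))m$. For the lower bound apply
\eqref{eq:solid} to the stencil $|k|_\infty\le m$, the index $\nu=(2m+1,0,\dots,0)$ and a box
in $B_\delta$ with $\alpha_1$ arbitrarily close to $\delta$.
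\end{proof}

\begin{example}
For $d=3$ and $\delta=\pi/2$ we have $g(\delta)=\log(1+\sqrt2)$, so the cross-polytope formula
uses asymptotically about $0.24\,L^3$ samples. A tensor product of $\sinh$-type windows, sized
according to the rate $\e^{-m(\pi-\delta)}$, uses $(4L/\pi)^3\approx2.06\,L^3$ samples.
\end{example}

\section{Star-shaped formula for the ball}\label{sec:ball}

Now we turn to low oversampling and write $\ell\coloneqq\log(1/\eta)$. We first prove a lower
bound for univariate formulas with matrix weights, where the cost of a node is the rank of its
weight.

\begin{lemma}\label{lem:rank}
Fix $r\in\N$ and positive numbers $b_1,\dots,b_r,B,C_0$. For small $\sigma>0$ let
$M_j\in\C^{r\times r}$, $j\in\Z$, be matrices, almost all zero, with
$\sum_j\|M_j\|\le\sigma^{-B}$. Assume that for each $\nu$ the $\nu$th column of
\[
 Y(\omega)\coloneqq\e^{\ii\omega/2}I-\sum_jM_j\,\e^{\ii j\omega}
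\]
has norm at most $C_0\,\sigma^{b_\nu+1/2}$ in $L^2([-\pi+\sigma,\pi-\sigma])$. Then, uniformly
as $\sigma\to0$,
\[
 \sum_j\rank M_j\ge\Big(2\sum_{\nu=1}^rb_\nu-o(1)\Big)\frac{\log(1/\sigma)}\sigma .
\]
\end{lemma}

\begin{proof}
First we construct a bandlimited matrix function. Extend $Y$ from $(-\pi,\pi]$ periodically.
The $j$th Fourier coefficient of $Y(\pi+\cdot)$ is
\begin{equation}\label{eq:coeff}
 \frac I{\pi(\frac12-j)}-(-1)^jM_j=X(j)+Z_j,\qquad
 X(z)\coloneqq\frac1{2\pi}\int_{-\sigma}^\sigma Y(\pi+\xi)\,\e^{-\ii z\xi}\dd\xi,
\end{equation}
where $Z_j$ is the contribution of $\sigma<|\xi|\le\pi$. Let
$\Delta=\diag(\sigma^{-b_\nu})$. By Parseval's identity,
$\sum_j\|Z_j\Delta\|^2=\mathcal O(\sigma)$. Hence $\|Z_j\Delta\|\le\sigma$ for all but
$\mathcal O(1/\sigma)$ exceptional integers $j$.

Fix $\theta\in(0,1)$ and an integer $p>2B'+1$, where $B'=B+\max_\nu b_\nu$. Put
$\tau=(1+\theta)\sigma$ and
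\[
 F(z)\coloneqq\frac\theta{\pi p}\,\sinc^p\Big(\frac{\theta\sigma(z-\frac12)}p\Big)
 \Big(I-\pi\big(\tfrac12-z\big)X(z)\Big)\Delta .
\]
Since $\|X(z)\|\le\sigma^{1-B}\e^{\sigma|\im z|}$, we have
\begin{equation}\label{eq:growth}
 \|F(z)\|\le C\sigma^{-B'}\big(1+\sigma|z-\tfrac12|\big)^{1-p}\,\e^{\tau|\im z|}.
\end{equation}
Moreover,
\begin{equation}\label{eq:detF}
 \log\big|\det F(\tfrac12)\big|=\sum_\nu b_\nu\log\frac1\sigma-\mathcal O(1).
\end{equation}
By \eqref{eq:coeff}, the second bracket in $F(j)$ equals $\pi(\frac12-j)\big((-1)^jM_j+Z_j\big)$.
We use $|\sinc x|^p\le1/|x|$. For nonexceptional $j$ it follows that $F(j)$ differs from a
multiple of $M_j\Delta$ by a matrix of norm at most $1$. Thus $s_l(F(j))\le1$ for
$l>\rank M_j$. The sets $U_l=\{x\in\R:s_l(F(x))>1\}$ therefore satisfy
\begin{equation}\label{eq:count}
 \sum_{l=1}^r\#(U_l\cap\Z)\le\sum_j\rank M_j+\mathcal O(1/\sigma).
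\end{equation}

Next we pass from integer points to measure. Let $x_0=\sigma^{-3/2}$. By \eqref{eq:growth},
$\|F(x)\|\le\frac12$ for real $|x|\ge x_0$ and small $\sigma$. So $U_l\subset(-x_0,x_0)$. Every
boundary point of $U_l$ is a zero of the entire function
\[
 H(z)\coloneqq\det\big(I-F(\bar z)^*F(z)\big).
\]
We have $|H(x_0)|\ge(3/4)^r$, and $\log|H(z)|\le C\sigma^{-1/2}$ for $|z-x_0|\le4x_0$. By
Jensen's formula, $H$ has $\mathcal O(\sigma^{-1/2})$ zeros in $[-x_0,x_0]$. Hence $U_l$
consists of $\mathcal O(\sigma^{-1/2})$ intervals, and
$|U_l|\le\#(U_l\cap\Z)+\mathcal O(\sigma^{-1/2})$.

Now Theorem~\ref{thm:det}, together with \eqref{eq:detF} and \eqref{eq:count}, gives
\[
 \sum_\nu b_\nu\log\frac1\sigma\le\frac{(1+\theta)\sigma}2\sum_j\rank M_j+\mathcal O(1).
\]
Since $\theta$ is arbitrary, the assertion follows.
\end{proof}

A multivariate formula produces such matrices along each coordinate axis. We write
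$k=(k_1,k')$. For a stencil $S$ and $j\in\Z$ let
\[
 S_j\coloneqq\{k\in S:k_1=j,\ |k'|\le\eta^{-2/3}\}.
\]

\begin{lemma}\label{lem:tube}
Fix $J\in\N_0$ and $A>\frac{d+1}4+\frac J2$. Let $r$ be the number of $\mu\in\N_0^{d-1}$ with
$|\mu|_1\le J$, and let $b_\mu=A-\frac{d+1}4-\frac{|\mu|_1}2$. Then, uniformly as $\eta\to0$,
every $\eta^A$-admissible formula for $B_{\pi-\eta}$ satisfies
\begin{equation}\label{eq:tube}
 \sum_j\min\{\#S_j,r\}\ge\Big(2\sum_{|\mu|_1\le J}b_\mu-o(1)\Big)\frac\ell\eta .
\end{equation}
For fixed $A>\frac12$, every $\eta^A$-admissible formula for $Q_{\pi-\eta}$ has at least
$(2A-1-o(1))\,\ell/\eta$ nonempty sets $S_j$.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$, and put $\sigma=(1+\theta)\eta$ and $\kappa=\sqrt{\theta\eta}$. For small
$\eta$, the ball $B_{\pi-\eta}$ contains the cylinder $|\omega_1|\le\pi-\sigma$,
$|\omega'|\le\kappa$. In the following, $\mu$ and $\nu$ run through the $r$ multi-indices of
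degree at most $J$.

Choose smooth functions $\chi_\nu$ with compact support in the unit ball of $\R^{d-1}$ such
that $\int\chi_\nu(\xi)\,(\ii\xi)^\mu\dd\xi=\mu!\,\delta_{\mu,\nu}$. Let
\[
 \psi_\nu(x)\coloneqq\kappa^{-|\nu|_1}\int\chi_\nu(\xi)\,\e^{\ii\kappa\xi\cdot x}\dd\xi,\qquad
 x\in\R^{d-1}.
\]
By Taylor's formula, $\psi_\nu(x)=x^\nu+\mathcal O(\kappa)$ on $[0,1]^{d-1}$. The points
$x_\mu=\mu/(J+1)$ are unisolvent for polynomials of degree at most $J$. Hence the matrix
$G=(\psi_\nu(x_\mu))_{\mu,\nu}$ has a uniformly bounded inverse for small $\eta$.

We test the residuals \eqref{eq:residual} at $t_\mu=(\frac12,x_\mu)$ and obtain
\begin{equation}\label{eq:tested}
 \kappa^{-|\nu|_1}\int\chi_\nu(\xi)\,\rho_{t_\mu}(\omega_1,\kappa\xi)\dd\xi
 =\e^{\ii\omega_1/2}\,\psi_\nu(x_\mu)
 -\sum_{k\in S}a_k(t_\mu)\,\psi_\nu(k')\,\e^{\ii k_1\omega_1}.
\end{equation}
By the Cauchy--Schwarz inequality, the norm of this function in
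$L^2([-\pi+\sigma,\pi-\sigma])$ is
\[
 \mathcal O\big(\kappa^{-|\nu|_1-(d-1)/2}\,\eta^A\big)=\mathcal O\big(\sigma^{b_\nu+1/2}\big).
\]
For $|k'|>\eta^{-2/3}$ we have $\kappa|k'|>\sqrt\theta\,\eta^{-1/6}$, so $\psi_\nu(k')$ is
smaller than any fixed power of $\eta$. Since $\Lambda(R)\le\eta^{-A}$, these $k$ can be
omitted from \eqref{eq:tested} without changing the estimate.

Now multiply the matrix with the entries \eqref{eq:tested} by $G^{-1}$ from the left, which
preserves the bounds for the columns. Then Lemma~\ref{lem:rank} applies, with $B=A+J/2+1$, to
\[
 M_j=G^{-1}\sum_{k\in S_j}\big(a_k(t_\mu)\,\psi_\nu(k')\big)_{\mu,\nu}.
\]
Each summand has rank at most one, so $\rank M_j\le\min\{\#S_j,r\}$. As $\theta$ is arbitrary,
\eqref{eq:tube} follows.

For the cube take $J=0$, $\sigma=\eta$ and $\kappa=1$. Then $G=1$, and the same argument
applies with the single exponent $A-\frac12$.
\end{proof}

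Now we can prove the main result.

\begin{theorem}\label{thm:ball}
Let $d\ge2$ and $A>(d+1)/4$ be fixed, and let $c_d(A)$ be given by \eqref{eq:main}. Then
\[
 N(B_{\pi-\eta},\eta^A)=\big(2d\,c_d(A)+o(1)\big)\,\frac{\log(1/\eta)}\eta,\qquad\eta\to0 .
\]
This is attained by formulas \eqref{eq:smolyak} with Lebesgue constant
$\mathcal O(\log^d(1/\eta))$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Apply \eqref{eq:tube} with the largest permitted $J$, so that
$\sum b_\mu=c_d(A)$. The terms with $|j|\le\eta^{-2/3}$ contribute $\mathcal O(\eta^{-2/3})$.
Hence $S$ has at least $(2c_d(A)-o(1))\,\ell/\eta$ points with $|k'|\le\eta^{-2/3}<|k_1|$. The
same holds for each of the $d$ axes, and these $d$ regions are disjoint.

\smallskip
\emph{Construction.} Fix $\theta\in(0,\frac12)$ and put
\[
 \beta_j\coloneqq\Big(A+\theta-(1-\theta)\Big(\frac{d+1}4+\frac j2\Big)\Big)_+,\qquad
 m_j\coloneqq\Big\lceil\frac{\beta_j\,\ell}\eta\Big\rceil .
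\]
Let $J$ now be the first index with $\beta_J=0$. Further let
\begin{equation}\label{eq:V}
 p\coloneqq2\lceil2(A+1)\ell\rceil,\qquad
 q\coloneqq2\lceil(A+1)\,\ell\,\eta^{\theta-1}\rceil,\qquad
 v\coloneqq w_{q/2,\,\pi-\eta^{1-\theta}} .
\end{equation}
For small $\eta$ we have $J<p<q$. We use the following levels and generators.
\[
\begin{array}{l|ccc}
 \text{level }n&0,\dots,J&p&q+2m_j\quad(0\le j\le J)\\ \hline
 \text{generator }w^{(n)}&\lambda_n&w_{p/2,\,3\pi/4}&v\,w_{m_j,\,\pi-\eta}
\end{array}
\]
By \eqref{eq:cheb} it holds
\begin{equation}\label{eq:small}
 \tilde w^{(n)}(\omega)\le2\eta^{A+1}\quad\text{if }\ n\ge p,\ |\omega|\le\tfrac{3\pi}4,
 \quad\text{or if }\ n\ge q,\ |\omega|\le\pi-\eta^{1-\theta}.
\end{equation}
Let $\mathcal G$ consist of all $n\in\mathcal N^d$ with at least one of the following
properties:
\begin{itemize}
\item[(a)] two components of $n$ are at least $p$;
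\item[(b)] $n_i\ge q+2m_j$ for some $i$, where $j=\min\{J,\sum_{l\ne i}n_l\}$.
\end{itemize}
Since $m_j$ decreases in $j$, the set $\mathcal G$ is upward closed and contains all tuples with
a component $\bar n=q+2m_0$.

\smallskip
\emph{Error.} For $n\in\mathcal G$ let $\Pi_n(\omega)=\prod_l\tilde w^{(n_l)}(\omega_l)$. A point
of the ball has at most one component of modulus greater than $3\pi/4$. In case (a) we
therefore get $\Pi_n\le2\eta^{A+1}$ from \eqref{eq:small}.

Suppose that (b) holds and (a) does not, so that $n_l\le J$ for $l\ne i$. By \eqref{eq:small},
$\Pi_n\le2\eta^{A+1}$ outside the two caps $|\omega_i|>\pi-\eta^{1-\theta}$ of the ball. On
these caps we have $\omega_l^2\le2\pi\eta^{1-\theta}$ for $l\ne i$. So their volume is
$\mathcal O(\eta^{(1-\theta)(d+1)/2})$, and Example~\ref{ex:gen} gives
$\Pi_n=\mathcal O(\eta^{\beta_j+(1-\theta)j/2})$ there.

By the definition of $\beta_j$, it follows in both cases that
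$\|\Pi_n\|_{L^2(B_{\pi-\eta})}=\mathcal O(\eta^{A+\theta})$. The number of levels is bounded
independently of $\eta$ and $\theta$. Theorem~\ref{thm:upper} yields
$E(R_{\mathcal G},B_{\pi-\eta})=\mathcal O(\ell^d\eta^{A+\theta})$ and
$\Lambda(R_{\mathcal G})=\mathcal O(\ell^d)$. So the formula is $\eta^A$-admissible for small
$\eta$.

\smallskip
\emph{Size.} An index $\nu\in D_{\mathcal G}$ has at most one component $\ge p$. Hence at most
$d\,q\,p^{d-1}=o(1/\eta)$ indices have all components below $q$. If $\nu_i\ge q$ and
$\mu\in\N_0^{d-1}$ collects the other components, then the failure of (b) forces $|\mu|_1<J$
and $\nu_i<q+2m_{|\mu|_1}$. Therefore
\[
 \#D_{\mathcal G}\le2d\,\frac\ell\eta\sum_{\mu\in\N_0^{d-1}}\beta_{|\mu|_1}+o(1/\eta).
\]
The sum tends to $c_d(A)$ as $\theta\to0$. We complete the proof by letting $\theta$ tend to
zero sufficiently slowly with $\eta$.
\end{proof}

The star is far from convex, and this cannot be avoided. For low oversampling, the best convex
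stencil is asymptotically a cross-polytope, both for the ball and for the cube. No symmetry of
the competing stencils is assumed.

\begin{theorem}\label{thm:convex}
Let either $Q=B_{\pi-\eta}$ and $b=A-\frac{d+1}4$, or $Q=Q_{\pi-\eta}$ and $b=A-\frac12$. If $A$
is fixed with $b>0$, then
\[
 N_{\mathrm{conv}}(Q,\eta^A)=\frac{1+o(1)}{d!}\Big(\frac{2b\log(1/\eta)}\eta\Big)^d,\qquad
 \eta\to0 .
\]
\end{theorem}

\begin{proof}
Let $S$ be the convex stencil of an admissible formula and $P=\operatorname{conv}S$. We apply
Lemma~\ref{lem:tube} with $J=0$ to each axis. It shows that $P$ contains $d$ segments whose
vectors are $y_i\,e_i+\mathcal O(\eta^{-2/3})$, where $e_i$ is the $i$th unit vector and
$y_i\ge(2b-o(1))\,\ell/\eta$.

A convex body containing $d$ segments has volume at least $1/d!$ times the modulus of the
determinant of their vectors. To see this, map the vectors linearly onto the unit vectors and
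apply Steiner symmetrization along each axis. Thus
$|P|\ge(1-o(1))(2b\ell/\eta)^d/d!$.

The minimal width of $P$ tends to infinity, and so does its inradius $r_P$. Shrink $P$ by the
factor $1-\sqrt d/r_P$ about the center of a largest inscribed ball. The resulting body is
covered by the unit cubes centered at the points of $S$. Hence $\#S\ge(1-o(1))|P|$, which is
the lower bound.

For the upper bound it suffices to find admissible stencils inside the cross-polytope
$|k|_1\le(b+o(1))\,\ell/\eta$. For the ball, the star of Theorem~\ref{thm:ball} has this
property, since $|\nu|_1\le2m_0+q+dp$ on $D_{\mathcal G}$ and $\beta_0\to b$ as $\theta\to0$.

For the cube fix $\theta\in(0,\frac12)$ and $K\in\N$, and take $q$ and $v$ from \eqref{eq:V}.
Let $\beta=A+\theta-(1-\theta)/2$ and $h=\lceil\beta\ell/(K\eta)\rceil$. Use the levels $0$ and
$q+2ih$, $1\le i\le K$, with the generators $1$ and $v\,w_{ih,\pi-\eta}$. Number them by
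$i=0,\dots,K$, and let $\mathcal G$ consist of the tuples whose numbers add up to at least $K$.
By \eqref{eq:cheb}, for $n\in\mathcal G$ we have $\Pi_n(\omega)\le2^d\eta^\beta\,\tilde
v(\omega_j)$ on $Q$ for some $j$. Since $\tilde v\le2\eta^{A+1}$ outside a subset of
$[-\pi,\pi]$ of measure $2\eta^{1-\theta}$, we get
$\|\Pi_n\|_{L^2(Q)}=\mathcal O(\eta^{A+\theta})$. By Theorem~\ref{thm:upper} the formula is
admissible for small $\eta$. Finally, $|\nu|_1\le2(K+d)h+dq$ on $D_{\mathcal G}$. Now let
$\theta\to0$ and $K\to\infty$ sufficiently slowly.
\end{proof}

\begin{example}
Let $d=2$ and $\eps=\eta^2$. Then $c_2(2)=\frac54+\frac34+\frac14$. For the disc of radius
$\pi-\eta$, the optimal stencil has asymptotically $9\,\ell/\eta$ points. Each arm consists
essentially of three adjacent grid lines, which extend to the distances $\frac54\,\ell/\eta$,
$\frac34\,\ell/\eta$ and $\frac14\,\ell/\eta$ from the cell. The best convex stencil has
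asymptotically $\frac{25}8(\ell/\eta)^2$ points.
\end{example}

\section{Conclusion}\label{sec:conclusion}

In several variables, the cost of localized sampling depends strongly on the shape of the
stencil. For a cube spectrum, the cross-polytope saves the factor $d!$ against tensor products.
It is asymptotically optimal among solid stencils for every fixed bandwidth
(Theorem~\ref{thm:cube}), and among convex stencils for $\eps=\eta^A$ and $\eta\to0$
(Theorem~\ref{thm:convex}). For a ball spectrum in the latter regime, a star-shaped stencil
reduces the cost to the univariate order. It is optimal among all stencils, including the
leading constant (Theorem~\ref{thm:ball}). The reason is that the ball approaches its aliased
copies only near $2d$ points, so that long arms are needed only along the axes.

We have not determined the exact constant for the cube among stencils that are neither solid nor
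convex, nor for a ball of fixed radius as $\eps\to0$. Our lower bounds assume one stencil for
the whole cell, and those of Section~\ref{sec:ball} use the condition $\Lambda(R)\le1/\eps$.
The exact constants are asymptotic, and the results count samples only, not the precomputation
of the weights.

\end{document}
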